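# Learning Bounded Noisy-Or Belief Networks in Polynomial Time Without a Node Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a method for learning fully observed noisy-or belief networks when no ordering of the nodes is known. We assume that every conditional probability in the network lies in $[\beta,1-\beta]$ and that every link has causal strength at least $\beta$. Under these two assumptions, the method returns a noisy-or network within Kullback–Leibler divergence $\varepsilon$ of the target, in time polynomial in the number of nodes, $1/\beta$ and $1/\varepsilon$. It needs no separate degree bound and no faithfulness or genericity assumption, and it reads each case once. If no node has exactly one parent, it also recovers the ancestor relation exactly, including directions that conditional independence tests cannot determine. Two rules are developed to certify the causes of a node before the network above it is known. Their analysis rests on a correlation inequality from percolation theory.

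## 1 Introduction

A noisy-or network attaches one number to each causal link, so a node can have many causes without an exponentially large probability table. Learning such a network involves two questions: which variables come first, and how strongly the earlier ones act on the later ones. Peng and Zhou [19] gave an incremental Hebbian method for the second question. Like the K2 algorithm [6] and Neal's method [17], it must be given a causal precedence order of the nodes. That order is itself much of the causal knowledge one hopes to acquire.

Without an order, learning general belief networks is NP-hard [4]. Methods based on independence tests [22] take time exponential in the degree. Known polynomial-time methods restrict the graph, as for trees [5], or assume a signal that reveals the order, such as equal noise variances [9], overdispersion [18] or increasing entropy [8]. For undirected pairwise networks the situation is better: a bound on the total weight at each node suffices for efficient learning, with no degree bound [16]. We know of no earlier result of this kind for noisy-or networks with an unknown order.

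In this paper we prove one, for networks with positive leaks, bounded total weight into each node, and a minimum link strength. The main idea is local. Suppose two independent variables both influence a node $x$ and remain independent when $x$ is off. Then $x$ is a place where their influences first meet, and the effects of $x$ can be recognized because they correlate with both variables. A regression that omits these effects finds the causal strengths into $x$. Knowing those strengths, we can simulate an experiment on $x$ and repeat the argument further down. The parts of the network that this process misses have a simple shape, and can be completed by guessing two nodes in each.

Section 2 defines the model and states the main theorem. Section 3 develops the two rules. Section 4 gives the algorithm, its analysis and an identifiability theorem. Section 5 discusses related work, and Section 6 lists the remaining limitations.

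## 2 Noisy-Or Belief Networks

Let $G$ be a directed acyclic graph on a set $V$ of $n$ nodes. Node $x$ has a binary value $v_x$, a parent set $\pi_x$ and a set $\mathrm{an}(x)$ of proper ancestors. A pseudo node $0$, with $v_0=1$, points to every node and is not counted as a parent. The network is given by

$$f_x(v)=P(v_x=1\mid v_{\pi_x})=1-\prod_{i\in\pi_x\cup\{0\}}(1-c_{ix}v_i)=1-e^{-\theta_x\cdot v}. \tag{1}$$

Here $c_{ix}$ is the *causal strength* of the link $i\to x$, and $\theta_{ix}=-\ln(1-c_{ix})$ is its *weight*. We call $c_{0x}$ the *leak* of $x$.

For $0<\beta\le 1/4$, the network is **$\beta$-bounded** if

- **(B1)** $\beta\le f_x(v)\le1-\beta$ for all $x$ and $v$;
- **(B2)** $c_{ix}\ge\beta$ for every link $i\to x$.

Thus leaks are at least $\beta$, and the total weight into a node is at most $\ln(1/\beta)\le1/\beta$. The parameter $\beta$ may depend on $n$. For example, for $n\ge6$ the complete graph with leaks $1/2$ and strengths $1/n$ is $(1/n)$-bounded.

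Let $k$ be a node with at most one parent. Its **cell** is the smallest set $B$ that contains $k$ and contains every node having at least two parents, all of them in $B\cup\pi_k$. A node in no cell is **mixed**. If no node has exactly one parent, then the cells are the single roots and every non-root is mixed.

**Theorem 1:** There is an algorithm that, given $\beta$, numbers $\varepsilon,\zeta\in(0,1)$ and independent complete cases from an unknown $\beta$-bounded network $P$, runs in time polynomial in $n$, $1/\beta$, $1/\varepsilon$ and $\ln(1/\zeta)$. With probability at least $1-\zeta$, it returns a noisy-or network $Q$, some of whose links may have strength zero, with the following properties.

1. $\mathrm{KL}(P\|Q)\le\varepsilon$.
2. For every mixed node $x$, the parents of $x$ in $Q$ include $\pi_x$ and lie in $\mathrm{an}(x)$. If no node of $G$ has exactly one parent, then $Q$ and $G$ have the same ancestor relation.
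3. Suppose the algorithm is also given a lower bound $\lambda>0$ on the least eigenvalue of the covariance matrix of $v$, and is allowed time polynomial in $1/\lambda$. Then, for every mixed node, the links into it of weight at least $\beta/2$ in $Q$ are exactly the true links, and their strengths are correct to within $\varepsilon$.

Exact recovery cannot hold for every network, because some directions are not determined by $P$. Take the triangle $z\to k\to j$, $z\to j$, with

$$c_{0z}=c_{0k}=c_{zj}=c_{kj}=\tfrac12,\qquad c_{zk}=\tfrac35,\qquad c_{0j}=\tfrac13 .$$

The pairs $(v_k,v_j)=(1,0)$ and $(0,1)$ both have probability $1/6$ given $v_z=0$, and both have probability $2/15$ given $v_z=1$. So $k$ and $j$ can be exchanged. In particular, a node with a child can be an exact noisy-or of all the other nodes.

We use the standard percolation form of Eq. (1) (see [15]). Each link, including each leak, has an independent *coin*, which is *live* with probability $c_{ix}$ and *dead* otherwise. Write $u\leadsto y$ if there is a directed path of live links from $u$ to $y$, allowing $u=y$. Then $v_y=1$ exactly when $0\leadsto y$. The *in-coins* of a node are its leak coin and the coins of its incoming links. By (B1), they are all dead with probability at least $\beta$.

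We need two published inequalities. Harris' inequality [11] says that two increasing functions of independent coins have nonnegative covariance, as do two decreasing functions. The inequality of van den Berg, Häggström and Kahn [23, Theorem 3.2] implies that, for any coin probabilities and any node set $Z$ with $P(v_Z=0)>0$,

$$\mathrm{Cov}(v_a,v_b\mid v_Z=0)\ge0. \tag{2}$$

Define the *effect* of $u$ on $y$, and the *overlap* of $a$ and $b$, by

$$e(u,y)=P(u\leadsto y,\ v_y=0),\qquad \omega(a,b)=\max_{u\in V}\min\{e(u,a),e(u,b)\}.$$

The next two lemmas hold in every $\beta$-bounded network. (See Appendix for proofs.)

**Lemma 1:**

(a) $e(u,y)\ge e(u,x)e(x,y)$, and hence $\omega(a,y)\ge\omega(a,x)e(x,y)$. Also, $P(x\leadsto y,\ v_y=v_z=0)\ge\beta e(x,y)$.

(b) If a node set $A$ contains every $u$ with $e(u,y)>\eta$, then $v_y$ equals a function of the in-coins of $A$ outside an event of probability at most $n\eta$.

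(c) $\mathrm{Cov}(v_a,v_b)\ge\beta\,\omega(a,b)^2$. If $a\to b$ is a link, then $\mathrm{Cov}(v_a,v_b)\ge\beta^5$.

(d) Deleting a node $x\ne y$ changes $v_y$ with probability at most $e(x,y)/\beta$.

(e) If a vector $\Delta$ is nonnegative on $u$ and on all descendants of $u$, then $\mathrm{Var}(\Delta\cdot v)\ge\beta^3\Delta_u^2$.

**Lemma 2:** Let $x\notin Z$, and let $a,b\ne x$. Write $C(a,b)=\mathrm{Cov}(v_a,v_b\mid v_Z=0,v_x=0)$.

(a) $C(a,b)\ge\beta\,\mathrm{Cov}_{G-x}(v_a,v_b\mid v_Z=0)$, where $G-x$ is the network with $x$ deleted.

(b) $C(a,b)\ge\beta^2\,C(a,i)\,C(b,i)$ for every parent $i$ of $x$.

## 3 The Two Learning Rules

It is convenient to have an auxiliary isolated node $*$ with leak $1/2$, which the learner simulates. We let $n$ count it, but it is never part of the output. Put $K=n/\beta$. We write $X\preceq Y$ if $X\le K^{L}Y^{1/L}$ for an absolute constant $L$. This relation will be composed only a fixed number of times.

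The algorithm uses the data only through polynomially many expectations of explicit functions of one case. Each function is polynomially bounded, and each expectation is needed to inverse polynomial accuracy. We estimate each one by a running average over fresh cases, so no case is stored. By Hoeffding's inequality, polynomially many cases make all estimates accurate with probability at least $1-\zeta$. We assume this event from now on.

### 3.1 Learning Causal Strengths From a Safe Set

For a node set $U$, let $\Theta(U)$ consist of the nonnegative vectors $\theta$ supported on $U\cup\{0\}$ with $\theta_0\ge\beta$ and $\sum_i\theta_i\le\ln(1/\beta)$.

A set $U\not\ni x$ is **safe** for $x$ if $\pi_x\subseteq U$ and $e(x,y)\le\beta^8/16$ for all $y\in U$. A safe set may contain descendants of $x$, provided that $x$ affects them only weakly.

Fix an accuracy $\rho>0$. Node $x$ is **solved** when we hold a set $U_x$ and a vector $\hat\theta_x\in\Theta(U_x)$ such that

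$$\pi_x\subseteq U_x\subseteq\mathrm{an}(x),\qquad E\big[((\hat\theta_x-\theta_x)\cdot v)^2\big]\le\rho^2. \tag{3}$$

**Lemma 3:** Given a safe set $U$ for $x$, we can solve $x$ in time polynomial in $K$ and $1/\rho$.

**Proof:** We use the convex matching loss [13]

$$F(\theta)=E\big[e^{-\theta\cdot v}+(1-v_x)\,\theta\cdot v\big].$$

Its partial derivative at $\theta_x$ in coordinate $y$ is $E[(f_x-v_x)v_y]$. This expectation vanishes if $v_y$ is replaced by its value in $G-x$, which does not depend on the in-coins of $x$. By Lemma 1(d), the derivative is therefore at most $e(x,y)/\beta$ in absolute value. It is zero for non-descendants of $x$ and for $y=0$. Since $e^{-\theta\cdot v}\ge\beta$ on $\Theta(U)$, every $\theta\in\Theta(U)$ satisfies

$$F(\theta)-F(\theta_x)\ge\frac\beta2E\big[((\theta-\theta_x)\cdot v)^2\big]-\frac{\beta^6}{8}. \tag{4}$$

For $y\in U$, let $D_y$ be the increase in $\min_{\Theta(U)}F$ caused by imposing $\theta_y\ge\beta$.

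If $y\in\pi_x$, then $\theta_x$ satisfies this constraint, so $D_y\le\beta^6/8$.

If $y\notin\mathrm{an}(x)$, then $\theta_x$ vanishes on $y$ and its descendants. Under the constraint, Lemma 1(e) shows that the expectation in Eq. (4) is at least $\beta^5$. So $D_y\ge3\beta^6/8$.

Estimate each $D_y$ to within $\beta^6/16$, and let $U_x$ contain those $y$ whose estimate is at most $\beta^6/4$. Then $\pi_x\subseteq U_x\subseteq\mathrm{an}(x)$. On $\Theta(U_x)$ the gradient at $\theta_x$ vanishes, so Eq. (4) holds without its last term. Minimizing $F$ there to within $\beta\rho^2/2$ gives Eq. (3). Each minimization takes polynomially many steps of projected gradient descent with estimated gradients. □

The accuracy $\rho$ does not depend on how the safe set was found. This is what prevents errors from growing with the depth of the network.

### 3.2 Finding Safe Sets

Fix distinct nodes $x,a,b,z$, where $z$ may be $*$. For $s=0,1$, let $C_s$ denote covariance given $v_z=s$. Let $C_{00}$ denote covariance given $v_z=v_x=0$. We call $(x,a,b,z)$ a **$\delta$-certificate** if

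$$C_s(a,x)\ge\beta^8/2,\qquad C_s(b,x)\ge\beta^8/2\qquad(s=0,1),$$

$$|C_0(a,b)|\le\delta,\qquad |C_1(a,b)|\le\delta,\qquad |C_{00}(a,b)|\le\delta .$$

Given a certificate, put

$$m(y)=\min\{C_0(a,y),\,C_0(b,y)\}.$$

In particular, $m(z)=0$. The next lemma is the main step of the paper. It assumes nothing about where $a$, $b$ and $z$ lie in the graph. (See Appendix for proof.)

**Lemma 4:** If $(x,a,b,z)$ is a $\delta$-certificate in a $\beta$-bounded network, with $0<\delta<1$, then

(a) $e(x,y)\preceq m(y)+\delta$ for every $y\ne x$;

(b) $m(i)\preceq\delta$ for every parent $i$ of $x$.

We can therefore fix $\tau$, and then $\delta\le\tau$, as negative powers of $K$ such that every $\delta$-certificate has two properties:

- $m(y)\le2\tau$ implies $e(x,y)\le\beta^8/32$;
- $m(i)\le\tau/2$ for all $i\in\pi_x$.

It follows that

$$U=\{y\ne x:\text{ the estimate of }m(y)\text{ is at most }\tau\} \tag{5}$$

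is safe for $x$. We accept a quadruple when its four estimated covariances with $x$ are at least $3\beta^8/4$ and its other three are at most $\delta/2$ in absolute value. With sufficiently accurate estimates, every accepted quadruple is a $\delta$-certificate.

**Rule 1:** If $(x,a,b,z)$ is accepted, solve $x$ from the set in Eq. (5).

The second rule simulates an experiment. Let $G^a$ be the network in which $a$ is made a root with leak $1/2$. It is $\beta$-bounded, and its distribution is

$$\frac{P(v)}{2P(v_a\mid v_{\pi_a})}.$$

If $a$ is solved, we can substitute $\hat\theta_a$ in this weight. The resulting weight is at most $1/\beta$ and has mean absolute error at most $\rho/\beta^2$. So, taking $\rho$ to be a small enough power of $1/K$, we can estimate covariances in $G^a$ to the required accuracy.

**Rule 2:** If $a$ is solved and $(x,a,b,*)$ is accepted in $G^a$, compute the set in Eq. (5) in $G^a$. Use it to solve $x$ in the original network.

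This set is safe in the original network, for the following reason. In $G^a$ the node $x$ is correlated with the root $a$, so it is a descendant of $a$. The event defining $e(x,y)$ therefore depends only on $v_a$ and the in-coins of the other nodes. Their joint law in $G$ has density at most $2$ relative to that in $G^a$. Hence $e(x,y)\le2\cdot\beta^8/32$ for $y\in U$.

### 3.3 The Nodes Reached by the Rules

**Lemma 5:** Let $z\ne x$ be a non-descendant of $x$. Suppose $\pi_x\setminus\{z\}$ splits into nonempty sets $A$ and $W$ such that $v_A$ and $v_W$ are independent given $v_z$. Then some $(x,a,b,z)$ with $a\in A$ and $b\in W$ is accepted.

**Proof:** Put $t_A=\sum_{i\in A}\theta_{ix}v_i$, and define $t_W$ similarly. Given $v_z=s$ and the parents, the probability of $v_x=0$ has the form $q_se^{-t_A}e^{-t_W}$. The two sets thus remain independent given $v_x=0$, and all three covariances between $a$ and $b$ are zero.

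By Lemmas 2(a) and 1(c), $C_0(i,x)\ge\beta^6$ for every parent $i\neq z$.

Given $v_z=1$, the conditional mean of $v_x$ is a function of $t_A$ with derivative at least $\beta$. Therefore

$$\sum_{i\in A}\theta_{ix}C_1(i,x)=\mathrm{Cov}(t_A,v_x\mid v_z=1)\ge\beta\,\mathrm{Var}(t_A\mid v_z=1).$$

Given $v_z=1$, the leak coin of $z$ is live with probability at least $\beta$. Given that this coin is live, the other nodes form a $\beta$-bounded network, in which $\mathrm{Var}(t_A)\ge\beta^5$ by Lemma 1(e). So the sum is at least $\beta^7$. The weights add to at most $1/\beta$, so some $a\in A$ has $C_1(a,x)\ge\beta^8$. The same argument gives $b\in W$. □

The **closure** of a set of solved nodes is obtained by applying the two rules to unsolved nodes until neither applies. It is computed in polynomial time, and all its members are correctly solved.

**Lemma 6:**

(a) Suppose $x$ has at least two parents, and one of them, $a$, has no other parent of $x$ among its descendants. If a closure contains $a$, then it contains $x$.

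(b) The closure of the empty set contains every mixed node.

**Proof:** For (a), apply Lemma 5 in $G^a$ with $z=*$ and $A=\{a\}$.

For (b), we first show that cells are disjoint. Fix a topological order. Suppose $x$ is the first node lying in the cells of two different nodes $k$ and $k'$. Then $x$ has at least two parents. At least one is in each cell, and none is in both. So the parent of $k'$ lies in the cell of $k$, and the parent of $k$ lies in the cell of $k'$. Every member of a cell is its starting node or a descendant of it, so this gives a directed cycle.

Call each cell, and each single mixed node, a *group*. Order the groups by their first nodes. Every link between different groups then points forward.

We use induction on this order. Let $x$ be mixed, and consider the last group that contains a parent of $x$.

- If this group is a mixed node $a$, then (a) applies.
- Otherwise it is the cell $B$ of some node $k$. Let $z$ be the parent of $k$, or $*$ if there is none. Given $v_z$, the values in $B$ are independent of all earlier groups. Since $x$ is mixed, it has a parent outside $B\cup\{z\}$. Lemma 5 applies with $A=\pi_x\cap B$, and Rule 1 solves $x$. □

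## 4 The Learning Algorithm and Its Analysis

### 4.1 Decomposing the Network

Recall that the *moral graph* joins two nodes if they are linked or have a common child. A *sink* is a node without children. Starting from $T=V$, we process node sets as follows.

1. If $|T|=1$, stop. If the moral graph on $T$ is disconnected, process each component. Otherwise, if it has a cut node $z$, process $A\cup\{z\}$ for each component $A$ left by removing $z$.
2. If no split is possible, compute the closure of the empty set in the network on $T$. If it contains a sink $x$, record $(U_x,\hat\theta_x)$, call $x$ **removed**, and process $T\setminus\{x\}$.
3. Otherwise declare $T$ **terminal**.

The first part of the next lemma explains what is meant by the network on $T$.

**Lemma 7:** For every set $T$ that is processed, the marginal of $P$ on $T$ is a $\beta$-bounded network on the induced subgraph. Each node either keeps all its parents and its function $f_x$, or has no parent in $T$. The procedure can be carried out in polynomial time.

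**Proof:** Removing a sink or passing to a component clearly preserves the first two statements. Consider a split at $z$. Every node in a component $A$ has all its parents in $A\cup\{z\}$. The parents of $z$, if any, lie in a single component. For that component, $A\cup\{z\}$ is closed under taking parents. For any other component, $v_z$ is independent of the in-coins of $A$. So $z$ becomes a root, with leak $P(v_z=1)\in[\beta,1-\beta]$.

To find the splits, fix $z\in T\cup\{*\}$. Join $y,y'\in T\setminus\{z\}$ if the estimate of $\max_s|C_s(y,y')|$ exceeds $\beta^{10}/2$. We claim that this graph has the same components as the moral graph with $z$ removed.

Nodes in different moral components are independent given $v_z$, so they are not joined. A link avoiding $z$ has $C_0\ge\beta^6$, so its ends are joined. It remains to consider two parents $y,y'$ of $z$ that are not connected by links avoiding $z$. They have no common ancestor, so they are independent. The law of total covariance gives

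$$0=P(v_z=0)\,C_0(y,y')+P(v_z=1)\,C_1(y,y')+\frac{\mathrm{Cov}(v_y,v_z)\,\mathrm{Cov}(v_{y'},v_z)}{\mathrm{Var}(v_z)} .$$

By Eq. (2) and Lemma 1(c), $C_1(y,y')\le-\beta^{10}$. This proves the claim.

To test whether a solved node $x$ is a sink, estimate its covariances with the other nodes in $G^x$. They are all zero if $x$ is a sink, and otherwise one is at least $\beta^5$.

Finally, consider the sum of $|T|-1$ over the current sets. A split at a cut node preserves this sum and increases the number of sets of size at least two. The other splits and the removals decrease it. So only polynomially many sets are processed. □

**Lemma 8:** The network on a terminal set $T$ has exactly one root $r$ and a node $k$ whose only parent is $r$. Every other node has at least two parents, and $T\setminus\{r\}$ is the cell of $k$.

**Proof:** Order the groups of this network as in Lemma 6. If the last group were a mixed node, it would be a sink in the closure. So the last group is the cell $B$ of some node $k$.

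No node outside $B$ has a parent in $B$, and all parents of $B$ lie in $B\cup\pi_k$. Hence no moral edge joins $B$ to $T\setminus(B\cup\pi_k)$. Since no split is possible, $T=B\cup\pi_k$. If $k$ were a root, then $|T|=1$. So $\pi_k=\{r\}$, and the statement follows. □

### 4.2 Assembling the Network

For each terminal set $T$ and each ordered pair $(r,k)$ of distinct nodes in it, build a *candidate* as follows. Apply the procedure of Lemma 3 to $r$ with $U=\emptyset$, and to $k$ with $U=\{r\}$. Then compute the closure of $\{r,k\}$ within $T$. Discard the result if some node is left out or if the links $U_y\to y$ form a cycle. The *loss* of a candidate is the sum, over $y\in T\setminus\{r\}$, of the expected negative log probability that it assigns to $v_y$ given its parents.

For a wrong pair we run the same computations with the same time limit, and claim nothing about the result. For the pair in Lemma 8, both starting sets are safe. Lemma 6(a), applied in topological order to the last parent of each node, then shows that every node of $T$ is solved. We call the result the *true candidate*.

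**Proof of Theorem 1:** We first describe how the terminal sets fit together. A non-root $y$ of $G$ forms a clique in the moral graph with its parents. At every split, this clique passes to exactly one of the new sets. Hence every node is exactly one of the following:

- a root of $G$;
- a removed node;
- a non-root member of exactly one terminal set.

Call nodes of the first two kinds *heads*. The root of a terminal set is an ancestor of its other members. So the incidence graph between nodes and terminal sets is a forest. Each of its trees contains exactly one head, and all other nodes in that tree descend from the head. The algorithm knows this forest, and it knows the removed nodes.

Choosing a top node in a tree determines a root for each of its terminal sets, namely the member nearest the top. Treat each tree as follows.

- If it contains a removed node, take that node as the top, with its recorded parents and weights.
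- Otherwise, try every node as the top, giving it no parents and fitting its leak as in Lemma 3.

For each choice of top, select for every terminal set the candidate of least estimated loss with the required root. Discard a choice of top if some required candidate does not exist. Keep the choice of least total estimated loss, counting the loss of the top node. These selections define $Q$.

The graph of $Q$ is acyclic. Within a tree, acyclic candidates are joined at their roots. A link between trees goes from a true ancestor $y$ to a removed node $x$. The true head of the tree containing $y$ is then a proper ancestor of $x$. So such links follow a topological order of the true heads.

One available selection uses the true heads and the true candidates. In that selection every node satisfies Eq. (3). The negative log probability of $v_y$ is a $(1/\beta)$-Lipschitz function of $\theta\cdot v$ on $[\beta,\infty)$. The total loss of that selection is therefore at most $H(P)+n\rho/\beta$, where $H(P)$ is the entropy.

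Take $\rho\le\varepsilon\beta/(2n)$, and estimate each node's loss to within $\varepsilon/(4n)$. The selected network then has loss at most $H(P)+\varepsilon$. Its loss equals $H(P)+\mathrm{KL}(P\|Q)$, which proves part 1.

By Lemmas 7 and 8, a non-root member of a terminal set lies in a cell of $G$. Every mixed node is therefore removed, and satisfies Eq. (3). If no node has exactly one parent, there are no terminal sets, so the roots of $G$ receive no parents. This proves part 2.

Under the eigenvalue bound, Eq. (3) implies that each link weight into a mixed node has error at most $\rho/\sqrt\lambda$. Taking also $\rho\le\sqrt\lambda\min(\beta/4,\varepsilon)$ proves part 3. □

The eigenvalue bound is automatic when outgoing weights are bounded too, that is, when $\prod_j(1-c_{ij})\ge\beta$ for every node $i$. With probability at least $\beta^2$, all coins at $i$ other than its leak are then dead. On that event, the leak coin changes $v_i$ alone. Hence $\mathrm{Var}(\Delta\cdot v)\ge\beta^4\Delta_i^2$ for every $\Delta$ and $i$, and we may take $\lambda=\beta^4/n$.

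### 4.3 Identifiability of Causal Directions

In this subsection all leaks and link strengths lie in $(0,1)$. A *root reversal* reverses a link $k\to j$ where $k$ is a root and $\pi_j=\{k\}$. It can always be done without changing the distribution, because a positively correlated binary pair with full support can be written as a noisy-or in either direction. The change of parameters is smooth and has a smooth inverse.

**Theorem 2:** Consider the noisy-or networks having the same distribution as a given network on $G$.

(a) Every mixed node of $G$ has the same parents in all of them. If no node of $G$ has exactly one parent, the network is unique.

(b) For each $G$ and almost every choice of parameters, their graphs are exactly those obtained from $G$ by sequences of root reversals.

**Proof:** For (a), take two such networks and choose $\beta$ valid for both. The covariance matrix is positive definite, since the distribution has full support. Run the decomposition with exact expectations and with $\rho$ as in part 3 of Theorem 1. The same run is correct for both networks, so each removed node has the same parents in both. If $G$ has no node with exactly one parent, there are no terminal sets, and the remaining nodes are roots in both. The common graph then determines the parameters.

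For (b), call $k$ *sink-like* if $-\ln P(v_k=0\mid v_{V\setminus\{k\}})$ is affine in the other variables. Every sink is sink-like. Suppose $k$ is not a sink and cannot be made one by a single root reversal. Then $G$ contains one of

$$i\to k\to j,\qquad i\leftarrow k\to j,\qquad k\to j\leftarrow i .$$

Set all other link strengths to zero, and let $O_{st}$ be the odds of $v_k=1$ given $(v_i,v_j)=(s,t)$. In the first two cases, $O_{st}=p_sq_t$ with $p_0\ne p_1$ and $q_0\ne q_1$. In the third, $O_{00}=O_{10}$ and $O_{01}\ne O_{11}$. In every case,

$$(1+O_{00})(1+O_{11})\ne(1+O_{01})(1+O_{10}).$$

For general parameters, evaluate these odds with all remaining variables at zero. The difference of the two sides is a nonzero rational function of the parameters. So $k$ is almost never sink-like.

Now let $G'$ be the graph of a network with the same distribution, and let $s$ be a sink of $G'$. Outside a null set of parameters, $s$ becomes a sink of $G$ after at most one root reversal. Its conditional distribution then shows that it has the same parents in both graphs. Delete $s$ and use induction. Root reversals preserve null sets, and they remain legal when a sink is restored. □

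For example, let $a$ and $b$ be roots, with $\pi_x=\{a,b\}$ and $\pi_y=\{a,b,x\}$. Reversing $x\to y$ gives a Markov equivalent graph. Theorems 1 and 2 nevertheless determine the direction of this link, with no parameter values excepted.

## 5 Comparisons With Some Related Work

Peng and Zhou [19] learn noisy-or networks incrementally from a given order. Our method also reads cases one at a time, needs no order, and has a finite-sample guarantee on every $\beta$-bounded network. Their rules are much simpler and are local. They also apply to non-root nodes without leaks, which our theorem excludes. The score-based methods of Sharma et al. [21] and Vomlel et al. [24] search over structures with noisy-or nodes, without a polynomial-time guarantee.

Among results that need no order, Gao and Aragam [8] obtain polynomial time under entropy conditions and with Markov boundaries of logarithmic size. Deng, Lee and Aragam [7] treat dense generalized linear networks with canonical links. Their guarantee concerns global minimizers of a nonconvex program. Abbeel, Koller and Ng [1] learn bounded-degree models, and return a factor graph. Theorem 1 allows $n-1$ parents and returns a noisy-or network. The closest analogue is the theorem of Klivans and Meka [16] for undirected networks of bounded total weight, where no directions have to be found.

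Hyttinen, Eberhardt and Hoyer [14] identify noisy-or models with hidden confounders by means of experiments. We allow no hidden nodes and use no real experiments. Learning two-layer networks with hidden causes [2,10] is a different problem, in which the layering is known.

Several of our ingredients are borrowed. Conditioning on an absent effect preserves the independence of its causes, a familiar property of noisy-or gates [12]. Rule 2 uses inverse probability weighting [20]. Bresler, Koehler and Moitra [3] used a correlation inequality to learn ferromagnetic models with hidden units, and Eq. (2) plays a similar role here. The new steps are the soundness of the certificate in Lemma 4 and the proof that certificates, splits and two guesses per terminal set cover every graph.

## 6 Conclusions

We have shown that fully observed $\beta$-bounded noisy-or networks can be learned in time polynomial in $n$, $1/\beta$ and $1/\varepsilon$ without a node ordering. The direction of every link into a mixed node is recovered as well.

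Several limitations remain. The exponent of the polynomial is large, and we make no claim of practical speed. Condition (B1) excludes zero leaks, and makes the running time exponential in the total weight into a node. Many weak parents are therefore affordable, but only logarithmically many strong ones. Condition (B2) is used to reset errors and to find splits, and we do not know whether it is needed for part 1 of Theorem 1. We also do not know whether part 3 needs its eigenvalue bound. Finally, it is open whether a local Hebbian rule can achieve the same guarantee.

## Appendix

**I. *Proof of Lemma 1.***

(a) Let $S$ be the set of nodes with value $1$. Given $S$, the coins of links with both ends outside $S$ are independent and have their original laws. The event $\{u\leadsto x,\ v_x=0\}$ says that a live path from $u$ to $x$ lies outside $S$. Its conditional probability $\phi_{ux}(S)$ is a decreasing function of $S$, and hence of the coins.

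Apply Harris' inequality first given $S$, and then to the functions of $S$:

$$e(u,y)\ge E[\phi_{ux}(S)\phi_{xy}(S)]\ge e(u,x)e(x,y).$$

The overlap inequality follows from the definition of $\omega$. The last statement is Harris' inequality for $\phi_{xy}(S)$ and $1-v_z$.

(b) Put $\tilde v_y=0$ if every $u\in V\cup\{0\}$ with $u\leadsto y$ lies in $A$, and put $\tilde v_y=1$ otherwise. Exploring backward from $y$ shows that $\tilde v_y$ depends only on the in-coins of $A$. If $\tilde v_y\ne v_y$, then $v_y=0$ and $u\leadsto y$ for some node $u\notin A$. A union bound finishes the proof.

(c) Condition on the leak coin of $u$, and put $c=c_{0u}$. The conditional covariances are nonnegative by Harris' inequality. Switching this coin on raises the mean of $v_a$ by $e(u,a)/(1-c)$, and similarly for $v_b$. Therefore

$$\mathrm{Cov}(v_a,v_b)\ge\frac{c}{1-c}\,e(u,a)e(u,b)\ge\beta\,e(u,a)e(u,b).$$

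For a link $a\to b$, take $u=a$. We have $e(a,a)\ge\beta$. Also $e(a,b)\ge\beta^3$, by considering the event that $v_a=0$ and that $a\to b$ is the only live in-coin of $b$.

(d) Let $D$ be the event that forcing $x$ to $0$ and forcing it to $1$ give different values of $v_y$. It contains the event in question, and it is independent of the in-coins of $x$. If $D$ holds and those coins are all dead, then $x\leadsto y$ and $v_y=0$. So $\beta P(D)\le e(x,y)$.

(e) With probability at least $\beta$, all in-coins of $u$ other than its leak are dead. On that event, switching the leak on raises $\Delta\cdot v$ by at least $\Delta_u$. The leak coin has variance at least $\beta^2$. □

**II. *Proof of Lemma 2.***

The law of the other nodes given $v_Z=v_x=0$ is obtained from the law of $G-x$ given $v_Z=0$ by reweighting with $\prod_{i\in\pi_x}(1-c_{ix}v_i)$. Introduce these factors one at a time.

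Let $R$ and $R'$ be the laws before and after introducing the factor of $i$. Put $c=c_{ix}$ and $q=R(v_i=0)$, and note that $q\ge\beta$ by Harris' inequality. Since $1-cv_i=(1-c)+c(1-v_i)$,

$$R'=(1-p)R+pR_0,\qquad R_0=R(\,\cdot\mid v_i=0),\qquad p=\frac{cq}{1-c+cq}.$$

Both $R$ and $R_0$ are laws of noisy-or networks conditioned on zeros, so Eq. (2) applies to them. In particular, $d_y=E_Rv_y-E_{R_0}v_y\ge0$ for every $y$. All three terms on the right of

$$\mathrm{Cov}_{R'}(v_a,v_b)=(1-p)\,\mathrm{Cov}_R(v_a,v_b)+p\,\mathrm{Cov}_{R_0}(v_a,v_b)+p(1-p)\,d_ad_b$$

are therefore nonnegative.

For (a), keep the first term at each step. We have $1-p\ge1-c$, and the product of these factors is at least $\beta$.

For (b), introduce $i$ last and keep the third term. We have

$$\mathrm{Cov}_{R'}(v_y,v_i)=R'(v_i=0)(1-p)\,d_y\le(1-p)\,d_y,\qquad \frac p{1-p}\ge cq\ge\beta^2 .$$

Substituting these bounds gives (b). □

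**III. *Proof of Lemma 4.***

We may assume that $\delta$ is smaller than any fixed negative power of $K$, since otherwise the conclusions are trivial.

Build two networks on the same coins. In $H_0$, delete the links out of $z$. In $H_1$, let these links start from the pseudo node instead, merging their coins with the leaks. Both networks are $\beta$-bounded. Write $e_s$, $\omega_s$ and $\mathrm{Cov}_s$ for the unconditional quantities in $H_s$.

The value $v_z$ is the same in all three networks. On the event $v_z=s$, all values in $H_s$ agree with those in $G$. We have $e_1\le e_0$ and $e_s(x,z)=e(x,z)$. A live path from $x$ either avoids the links out of $z$ or reaches $z$, so

$$e(x,y)\le e_0(x,y)+e(x,z). \tag{6}$$

Lemmas 2(a) and 1(c) give, for $y,y'\ne z$,

$$C_0(y,y')\ge\beta\,\mathrm{Cov}_0(v_y,v_{y'})\ge\beta^2\omega_0(y,y')^2. \tag{7}$$

*Step 1: one of $a,b$ has small overlap with $z$.* By Eq. (7),

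$$\omega_1(a,b)\le\omega_0(a,b)\preceq\delta .$$

Apply Lemma 1(b) in $H_1$ with $\eta=\omega_1(a,b)$. The smallest admissible sets for $a$ and for $b$ are disjoint. So $v_a$ and $v_b$ agree with independent variables outside an event of probability at most $2n\eta$. Hence $\mathrm{Cov}_1(v_a,v_b)\preceq\delta$.

Decompose this covariance by conditioning on $v_z$ in $H_1$. The covariance given $v_z=0$ is nonnegative by Eq. (2). The covariance given $v_z=1$ is $C_1(a,b)\ge-\delta$. The remaining term is

$$\frac{\mathrm{Cov}_1(v_a,v_z)\,\mathrm{Cov}_1(v_b,v_z)}{\mathrm{Var}(v_z)} .$$

One of the two nonnegative factors in its numerator is therefore $\preceq\delta$. The hypotheses are symmetric in $a$ and $b$, so we may assume it is the first. By Lemma 1(c), $\omega_1(a,z)\preceq\delta$.

*Step 2: the effects of $x$ are correlated with $a$.* Apply Lemma 1(b) in $H_1$ with $\eta=\max\{\omega_1(a,x),\omega_1(a,z)\}$. Outside an event of probability at most $3n\eta$, the variable $v_a$ and the pair $(v_x,v_z)$ agree with independent ones. Since $P(v_z=1)\ge\beta$, this gives $C_1(a,x)=O(n\eta/\beta^2)$.

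But $C_1(a,x)\ge\beta^8/2$, whereas $\omega_1(a,z)\preceq\delta$. Thus $\omega_1(a,x)$, and hence $\omega_0(a,x)$, is at least a fixed negative power of $K$. Lemma 1(a) now gives

$$e(x,z)\le\frac{\omega_1(a,z)}{\omega_1(a,x)}\preceq\delta,\qquad e_0(x,b)\le\frac{\omega_0(a,b)}{\omega_0(a,x)}\preceq\delta. \tag{8}$$

Similarly, for $y\ne z$, Lemma 1(a) and Eq. (7) give

$$e_0(x,y)\le\frac{\omega_0(a,y)}{\omega_0(a,x)}\preceq C_0(a,y). \tag{9}$$

*Step 3: the effects of $x$ are correlated with $b$.* We work in $H_0$ throughout this step. Put

$$\eta=\big(e_0(x,z)+e_0(x,b)+\delta\big)^{1/2},\qquad A=\{u:\ e_0(u,z)>\eta\ \text{ or }\ e_0(u,b)>\eta\}.$$

By Eq. (8), $\eta\preceq\delta$. By Lemma 1(a), $e_0(x,u)\le\eta$ for every $u\in A$.

Let $D$ be the set of proper descendants of $x$ outside $A$, and let $\mathcal F$ denote their in-coins. The value $v_x$ does not depend on $\mathcal F$. By Lemma 1(b), outside an event of probability at most $2n\eta$, the triple $(v_x,v_b,v_z)$ equals a triple independent of $\mathcal F$. So every function $g$ of $(v_x,v_b,v_z)$ with $|g|\le1$ and $Eg=0$ satisfies

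$$E\,\big|E[g\mid\mathcal F]\big|\le8n\eta. \tag{10}$$

Let $\mu=E[v_b\mid v_z=0]$ and $\mu'=E[v_b\mid v_z=v_x=0]$. Then $\mu-\mu'\ge C_0(b,x)\ge\beta^8/2$. Eq. (10) applies to

$$g_0=(v_b-\mu)\,\mathbf 1\{v_z=0\},\qquad g_1=(v_b-\mu')\,\mathbf 1\{v_z=v_x=0\}.$$

Fix $y\notin\{x,z\}$, and let $N=\{v_y=v_z=0\}$. Given $\mathcal F$, the network is still a percolation model. By Eq. (2), conditioning on a further zero cannot increase the mean of $v_b$. Since $N\subseteq\{v_z=0\}$, it follows that

$$E[(v_b-\mu)\mathbf 1_N\mid\mathcal F]\le\big|E[g_0\mid\mathcal F]\big| .$$

Let $J$ be the event that some live path from $x$ to $y$ has all its nodes after $x$ in $D$. This event is determined by $\mathcal F$. On $J$ we have $N=\{v_y=v_z=v_x=0\}$, so the same argument gives

$$E[(v_b-\mu')\mathbf 1_N\mid\mathcal F]\le\big|E[g_1\mid\mathcal F]\big| .$$

Use the second bound on $J$ and the first on its complement, and take expectations. Since $E[(v_b-\mu)\mathbf 1_N]=-P(v_z=0)\,C_0(b,y)$, we obtain

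$$C_0(b,y)\ge(\mu-\mu')\,P(J\cap N)-16n\eta .$$

If $x\leadsto y$ and $N$ hold but $J$ fails, then $x\leadsto u$ and $v_u=0$ for some $u\in A$. By Lemma 1(a), therefore, $P(J\cap N)\ge\beta e_0(x,y)-n\eta$. Consequently,

$$e_0(x,y)\preceq C_0(b,y)+\delta. \tag{11}$$

Eqs. (6), (8), (9) and (11) prove part (a).

*Step 4: the parents of $x$.* Since $m(a),m(b),m(z)\le\delta$, part (a) shows that $e(x,a)$, $e(x,b)$ and $e(x,z)$ are all $\preceq\delta$.

Let $i$ be a parent of $x$. If $i=z$, then $m(i)=0$. Otherwise, Lemma 2(b) gives

$$\beta^2\,C_{00}(a,i)\,C_{00}(b,i)\le C_{00}(a,b)\le\delta .$$

So $C_{00}(w,i)\le\sqrt\delta/\beta$ for some $w\in\{a,b\}$. By Lemma 2(a),

$$\mathrm{Cov}_{G-x}(v_w,v_i\mid v_z=0)\le\sqrt\delta/\beta^2 .$$

Deleting $x$ does not change $v_i$. By Lemma 1(d), it changes $(v_w,v_z)$ with probability $\preceq\delta$. The event $v_z=0$ has probability at least $\beta$ in both networks. Hence $m(i)\le C_0(w,i)\preceq\delta$, which is part (b). □

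## References

1. P. Abbeel, D. Koller and A. Ng, "Learning Factor Graphs in Polynomial Time and Sample Complexity", *Journal of Machine Learning Research*, **7** (2006).
2. S. Arora, R. Ge, T. Ma and A. Risteski, "Provable Learning of Noisy-or Networks", in *Proc. STOC* (2017).
3. G. Bresler, F. Koehler and A. Moitra, "Learning Restricted Boltzmann Machines via Influence Maximization", in *Proc. STOC* (2019).
4. D. Chickering, D. Heckerman and C. Meek, "Large-Sample Learning of Bayesian Networks is NP-Hard", *Journal of Machine Learning Research*, **5** (2004).
5. C. Chow and C. Liu, "Approximating Discrete Probability Distributions with Dependence Trees", *IEEE Transactions on Information Theory*, **14** (1968).
6. G. Cooper and E. Herskovits, "A Bayesian Method for the Induction of Probabilistic Networks from Data", *Machine Learning*, **9** (1992).
7. C. Deng, I. Lee and B. Aragam, "Nonasymptotic Causal Structure Learning in Generalized Linear DAGs with Continuous Optimization", arXiv:2611.11667 (2026).
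8. M. Gao and B. Aragam, "Efficient Bayesian Network Structure Learning via Local Markov Boundary Search", arXiv:2110.06082 (2021).
9. A. Ghoshal and J. Honorio, "Learning Identifiable Gaussian Bayesian Networks in Polynomial Time and Sample Complexity", arXiv:1703.01196 (2017).
10. Y. Halpern and D. Sontag, "Unsupervised Learning of Noisy-Or Bayesian Networks", in *Proc. UAI* (2013).
11. T. Harris, "A Lower Bound for the Critical Probability in a Certain Percolation Process", *Proc. Cambridge Philosophical Society*, **56** (1960).
12. D. Heckerman, "A Tractable Inference Algorithm for Diagnosing Multiple Diseases", in *Proc. UAI* (1989).
13. D. Helmbold, J. Kivinen and M. Warmuth, "Relative Loss Bounds for Single Neurons", *IEEE Transactions on Neural Networks*, **10** (1999).
14. A. Hyttinen, F. Eberhardt and P. Hoyer, "Noisy-OR Models with Latent Confounding", in *Proc. UAI* (2011).
15. D. Kempe, J. Kleinberg and É. Tardos, "Maximizing the Spread of Influence through a Social Network", in *Proc. KDD* (2003).
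16. A. Klivans and R. Meka, "Learning Graphical Models Using Multiplicative Weights", in *Proc. FOCS* (2017).
17. R. Neal, "Connectionist Learning of Belief Networks", *Artificial Intelligence*, **56** (1992).
18. G. Park and G. Raskutti, "Learning Quadratic Variance Function (QVF) DAG Models via OverDispersion Scoring (ODS)", *Journal of Machine Learning Research*, **18** (2018).
19. Y. Peng and Z. Zhou, "A Neural Network Learning Method for Belief Networks", *International Journal of Intelligent Systems*, **11** (1996).
20. J. Robins, M. Hernán and B. Brumback, "Marginal Structural Models and Causal Inference in Epidemiology", *Epidemiology*, **11** (2000).
21. C. Sharma, Z. Liao, J. Cussens and P. van Beek, "A Score-and-Search Approach to Learning Bayesian Networks with Noisy-OR Relations", arXiv:2011.01444 (2020).
22. P. Spirtes, C. Glymour and R. Scheines, *Causation, Prediction, and Search*, 2nd ed., MIT Press, 2000.
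23. J. van den Berg, O. Häggström and J. Kahn, "Some Conditional Correlation Inequalities for Percolation and Related Processes", *Random Structures and Algorithms*, **29** (2006); arXiv:math/0408176.
24. J. Vomlel, V. Kratochvíl and F. Kratochvíl, "Structural Learning of Mixed Noisy-OR Bayesian Networks", *International Journal of Approximate Reasoning*, **161**, 108990 (2023).
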